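\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\BR}{\operatorname{BR}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\cmax}{c_{\max}}
\allowdisplaybreaks

\begin{document}

\title{The Approximability of Selection Problems\\ with Balanced Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the balanced regret criterion, a solution exposed to $\Gamma$ cost increases is compared with a rival solution exposed to $\Gamma'$ cost increases. Goerigk and Hartisch, who introduced the criterion, proved weak NP-hardness for the selection and the representative selection problem and left their approximability open. We show that selection from $n$ items is NP-hard to approximate within $n^{1-\varepsilon}$, even if $\Gamma=1$ and all costs are polynomially bounded. The exponent is optimal, as we give an $O(n)$-approximation for all multi-representative selection problems. More generally, for $\Gamma=\lceil n^\alpha\rceil$ with $0\le\alpha<1$, the optimal exponent for selection is $1-\alpha$. If $\Gamma'=O(\Gamma)$, selection admits a polynomial-time approximation scheme. Representative selection behaves differently: already for $\Gamma=\Gamma'$ it is strongly NP-hard and has no $o(\log n)$-approximation unless P${}={}$NP.
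\end{abstract}

\section{Introduction}

\subsection{Motivation}

The min-max regret criterion measures a decision against a rival who knows the true costs. For interval uncertainty, the midpoint scenario gives a 2-approximation whenever the nominal problem is tractable \cite{KZ06}, and constant lower bounds are known for several problems \cite{KZ26}. The selection problem, in which $p$ of $n$ items must be chosen, can even be solved exactly in polynomial time \cite{Ave01,Con04}. For an explicit list of scenarios, on the other hand, it has no constant-factor approximation unless P${}={}$NP \cite{KKZ13}.

Budgeted uncertainty \cite{BS03} limits the number of costs that may rise simultaneously. Selection problems are the usual test case for decision criteria built on such sets; see \cite{GLW20} for recoverable and \cite{GHW26} for two-stage robustness. Goerigk and Hartisch \cite{GH21} proposed \emph{balanced regret}, in which the rival also faces a budget of cost increases. Their main complexity results are that selection and representative selection are NP-hard under this criterion \cite[Theorems~8 and~9]{GH21}. Both reductions start from partition problems, and they exclude neither pseudopolynomial algorithms nor fully polynomial approximation schemes. The same paper shows that an optimal value of zero can be recognized in polynomial time, and names approximability as a topic for further research. We are not aware of a later improvement.

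In this paper we strengthen both hardness theorems. For selection, we obtain an almost linear inapproximability factor together with algorithms that match its exponent.

\subsection{Formal Problem Definition}

We write $[n]=\{1,\dots,n\}$, $[x]_+=\max\{0,x\}$, and $a(S)=\sum_{i\in S}a_i$ for a vector $\pmb a$. An instance of \emph{multi-representative selection} has a partition $T_1,\dots,T_L$ of $[n]$ and feasible solutions
\[ \X=\{X\subseteq[n] : |X\cap T_\ell|=p_\ell\ \forall \ell\in[L]\}. \]
\emph{Selection} is the case $L=1$, and \emph{representative selection} is the case $p_1=\dots=p_L=1$. Item $i$ has a base cost $\hat c_i\ge0$, a deviation $d_i\ge0$, and an upper cost $\bar c_i=\hat c_i+d_i$.

After $X\in\X$ is fixed, an adversary chooses $Y\in\X$ and adds the deviations of up to $\Gamma$ items to their costs. The decision maker then does the same for up to $\Gamma'$ items, and pays the cost of $X$ minus the cost of $Y$. Items in $X\cap Y$ cancel. With
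\[ f_k(A)=\max\{\bar c(S)+\hat c(A\setminus S) : S\subseteq A,\ |S|\le k\}, \]
the balanced regret of $X$ is therefore
\begin{equation}\label{eq:br}
\BR(X)=\max_{Y\in\X}\ \bigl(f_\Gamma(X\setminus Y)-f_{\Gamma'}(Y\setminus X)\bigr)\ \ge 0 .
\end{equation}
The budgets $\Gamma,\Gamma'\in\{0,\dots,n\}$ are part of the input, and $\OPT=\min_{X\in\X}\BR(X)$. For given $X$, the value $\BR(X)$ can be computed in polynomial time \cite[Lemmas~4 and~10]{GH21}. If $\Gamma=0$, a minimizer of $\hat c(X)$ has balanced regret zero, so we assume $\Gamma\ge1$.

\begin{table}[htb]
\centering
\caption{Results of this paper. Lower bounds assume P${}\ne{}$NP.\label{tab:results}}
\begin{tabular}{llll}
problem & budgets & ratio excluded & ratio achieved\\\midrule
selection & $\Gamma=1$ & $n^{1-\varepsilon}$ & $O(n)$\\
selection & $\Gamma=\lceil n^\alpha\rceil$ & $n^{1-\alpha-\varepsilon}$ & $O(n^{1-\alpha})$\\
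selection & $\Gamma'=O(\Gamma)$ & $1$ (by \cite{GH21}) & $1+\varepsilon$\\
representative selection & $\Gamma=\Gamma'$ & $o(\log n)$ & $O(\Gamma)$\\
multi-representative selection & arbitrary & $n^{1-\varepsilon}$ & $O(n)$
\end{tabular}
\end{table}

Table~\ref{tab:results} summarizes our results. In Section~\ref{sec:alg}, we derive two general properties and use them to obtain the approximation algorithms. Section~\ref{sec:sel} contains the main result, the inapproximability of selection (Theorem~\ref{th:main}). The reductions in \cite{GH21} use $\Gamma'=1$, while ours uses a large $\Gamma'$. By Theorem~\ref{th:ptas}, this is unavoidable for selection. In Section~\ref{sec:rep}, we prove strong NP-hardness and logarithmic inapproximability for representative selection. Section~\ref{sec:concl} lists the remaining questions.

\section{Problem Properties and Approximation Methods}\label{sec:alg}

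\subsection{Problem Properties}

Our first lemma is a quantitative version of the dominance rule in \cite[Lemma~11]{GH21}. It bounds the effect of replacing items by others that have smaller base costs but possibly larger upper costs.

\begin{lemma}\label{lem:exchange}
Let $X,X^*\in\X$. Suppose that $X\triangle X^*$ is partitioned into pairs $(i,i')$, where $i\in X^*$ and $i'\in X$ lie in the same part and $\hat c_{i'}\le\hat c_i$. Call $[\bar c_{i'}-\bar c_i]_+$ the loss of the pair, and let $\lambda_k$ be the largest total loss of at most $k$ pairs. Then $\BR(X)\le\BR(X^*)+\lambda_\Gamma+\lambda_{\Gamma'}$.
\end{lemma}
\begin{proof}
Let $\pi$ swap the two items of every pair and fix all other items. It maps $\X$ to itself and $X$ to $X^*$. Take any $Y\in\X$.

Replacing $a\in X$ by $\pi(a)$ does not decrease the base cost, and it decreases the upper cost by at most the loss of the pair of $a$. Hence
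\[ f_\Gamma(X\setminus Y)\le f_\Gamma(X^*\setminus\pi(Y))+\lambda_\Gamma . \]
Replacing $b\notin X$ by $\pi(b)$ does not increase the base cost, and it increases the upper cost by at most the loss of the pair of $b$. Hence
\[ f_{\Gamma'}(Y\setminus X)\ge f_{\Gamma'}(\pi(Y)\setminus X^*)-\lambda_{\Gamma'} . \]
The claim follows from \eqref{eq:br}.
\end{proof}

Fix a solution $W\in\X$ that minimizes $\bar c(W)$. For each part, choose $\theta_\ell$ such that $\bar c_i\le\theta_\ell$ on $T_\ell\cap W$ and $\bar c_i\ge\theta_\ell$ on $T_\ell\setminus W$. We call $\omega_i=|\bar c_i-\theta_\ell|$ the \emph{margin} of $i\in T_\ell$.

\begin{lemma}\label{lem:margin}
If $X\in\X$, $S\subseteq X\triangle W$ and $|S|\le\Gamma$, then $\omega(S)\le\BR(X)$.
\end{lemma}
\begin{proof}
Pair the items of $X\setminus W$ with those of $W\setminus X$ within each part. Obtain $Y$ from $X$ by exchanging the at most $\Gamma$ pairs that meet $S$. Then $\BR(X)\ge\bar c(X\setminus Y)-\bar c(Y\setminus X)=\omega(X\triangle Y)\ge\omega(S)$.
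\end{proof}

\subsection{Approximation Methods}

Let $X^*$ be an optimal solution. To \emph{guess} a quantity means to try all its possible values and to return the best solution found.

\begin{theorem}\label{th:linear}
Balanced regret multi-representative selection can be approximated within $1+2\min\{\Gamma+\Gamma',n\}$ in polynomial time.
\end{theorem}
\begin{proof}
Guess the largest margin $\tau$ in $X^*\triangle W$, with $\tau=0$ if this set is empty. By Lemma~\ref{lem:margin}, $\tau\le\OPT$. Consider the solutions that agree with $W$ on all items of margin greater than $\tau$. By sorting, find one such solution $X$ of minimum base cost.

Pair $X^*\setminus X$ with $X\setminus X^*$ within the parts. Both items of a pair $(i,i')$ have margin at most $\tau$. Thus $\hat c_{i'}\le\hat c_i$ by the minimality of $X$, and the loss is at most $2\tau$. There are at most $n/2$ pairs, so Lemma~\ref{lem:exchange} gives the claim.
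\end{proof}

For selection, the guarantee can be made to depend only on the ratio of the budgets.

\begin{theorem}\label{th:ptas}
For every $\varepsilon\in(0,1]$, balanced regret selection can be approximated within $1+\varepsilon(1+\Gamma'/\Gamma)$ in time $n^{O(1/\varepsilon^2)}$ times a polynomial in the input size. In particular, there is an $O(n/\Gamma)$-approximation, and there is a PTAS if $\Gamma'=O(\Gamma)$.
\end{theorem}
\begin{proof}
Assume that $1/\varepsilon$ is an integer, and write $\theta=\theta_1$. Let $V^*$ be the largest total margin of at most $\Gamma$ items of $X^*\triangle W$, so that $V^*\le\OPT$. If $V^*=0$, the algorithm of Theorem~\ref{th:linear} is exact, because $\tau=0$. Otherwise guess $V\in[V^*,2V^*]$ among the numbers $2^j\omega_i$ with $0\le j\le\lceil\log_2 n\rceil$. We divide the items as follows.
\begin{itemize}
\item Items with $\omega_i>V$ are \emph{frozen}. On these, $X^*$ agrees with $W$.
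\item Items with $\omega_i\le V/\Gamma$ are \emph{light}. We split them into $2/\varepsilon$ classes, within which upper costs differ by at most $\varepsilon V/\Gamma$.
\item The other items are \emph{heavy}. We split them into $J\le2\lceil\log_{1+\varepsilon}\Gamma\rceil$ classes. Each such class $C$ is contained in $W$ or disjoint from $W$, and its margins lie in an interval $[\omega_C,(1+\varepsilon)\omega_C]$.
\end{itemize}
Since $V^*\le V$, the set $X^*\triangle W$ has fewer than $\Gamma$ heavy items, and their total margin is at most $V$.

Write $n_C(X)=|(X\triangle W)\cap C|$. For each light class, guess $|X^*\cap C|$. For each heavy class, guess $b_C=\lceil\omega_Cn_C(X^*)J/(\varepsilon V)\rceil$. This way of guessing rounded contributions follows Chekuri and Khanna \cite{CK05}. As $\sum_Cb_C\le J/\varepsilon+J$, there are at most $2^{J/\varepsilon+2J}$ possible vectors $\pmb b$. In total, we make $n^{O(1/\varepsilon^2)}$ guesses.

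Call $X\in\X$ \emph{admissible} if it agrees with $W$ on the frozen items, contains the guessed number of items of each light class, and satisfies $\omega_Cn_C(X)\le b_C\varepsilon V/J$ for each heavy class. These conditions are lower and upper bounds on the numbers of items taken from disjoint sets. An admissible $X$ of minimum base cost can thus be found greedily: meet each lower bound with the cheapest items, then add cheapest items subject to the upper bounds. For the correct guess, $X^*$ is admissible and
\begin{equation}\label{eq:surplus}
\omega_C\bigl(n_C(X)-n_C(X^*)\bigr)\le\varepsilon V/J\qquad\text{for every heavy class $C$.}
\end{equation}

Pair $X^*\setminus X$ with $X\setminus X^*$, first within classes as long as possible, and then arbitrarily. For every pair $(i,i')$, the solution $X-i'+i$ is admissible, since each class count stays the same or moves towards that of $X^*$. Hence $\hat c_{i'}\le\hat c_i$. We distinguish three kinds of pairs.
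\begin{enumerate}
\item \textit{Pairs within a light class.} Each has loss at most $\varepsilon V/\Gamma$.
\item \textit{Pairs within a heavy class $C$.} The loss is at most $\varepsilon\omega_C$, and one of the two items lies in $X^*\triangle W$. All such pairs together lose at most $\varepsilon V$.
\item \textit{Pairs between classes.} Both items are heavy, and the loss is at most $[\bar c_{i'}-\theta]_++[\theta-\bar c_i]_+$. The first term vanishes unless $i'\notin W$, and the second vanishes unless $i\in W$. A class $C$ therefore contributes at most $[n_C(X)-n_C(X^*)]_+$ nonzero terms, each at most $2\omega_C$. By \eqref{eq:surplus}, the total loss is at most $2\varepsilon V$.
\end{enumerate}
So $\lambda_k\le(3+k/\Gamma)\varepsilon V$, and Lemma~\ref{lem:exchange} gives $\BR(X)\le\OPT+2\varepsilon(7+\Gamma'/\Gamma)\OPT$. Replacing $\varepsilon$ by $\varepsilon/14$ completes the proof.
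\end{proof}

\section{Problem Hardness for Selection}\label{sec:sel}

We now show that the ratio $O(n/\Gamma)$ cannot be improved by any fixed power of $n$.

\begin{theorem}\label{th:main}
Let $\alpha\in[0,1)$ be rational and let $0<\varepsilon<1-\alpha$. It is NP-hard to approximate balanced regret selection within $n^{1-\alpha-\varepsilon}$, even if $\Gamma=\lceil n^\alpha\rceil$ and all costs are integers bounded by a polynomial in $n$. In particular, for $\Gamma=1$ the problem is strongly NP-hard and NP-hard to approximate within $n^{1-\varepsilon}$.
\end{theorem}

We reduce from the following problem. We are given sets $S_0,\dots,S_{R-1}\subseteq[2m]$ of size at most four, where $S_0=\emptyset$ and all pairs $\{2j-1,2j\}$ with $j\in[m]$ occur. We ask for a \emph{splitting}, that is, a vector $\pmb\xi\in\{-1,1\}^{2m}$ with $\xi(S_r)=0$ for all $r$.

This problem is NP-hard by a standard reduction from one-in-three 3SAT \cite[LO4]{GJ79}. Let $2j-1$ and $2j$ be the literals of variable $j$, and add one common new variable to all clauses. Splittings are closed under negation, so the new variable may be taken to be true, and then exactly one original literal per clause is true. We also double the number of variables by adding variables that occur in no clause. If a splitting exists, there is then one with
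\begin{equation}\label{eq:balanced}
\sum_{j\in[m]}\xi_{2j}=0 .
\end{equation}
We set $w_{r\ell}=3$ if $\ell\in S_r$, and $w_{r\ell}=1$ otherwise.

The idea of the reduction is as follows. The decision maker has to take all \emph{safe} items and a set $D$ of \emph{risky} items. Sort the remaining risky items by deviation. An adversary who exchanges $K$ items essentially takes the first $K$ items of this list, and pays the deviations of the last $\Gamma'$ of them. Small regret thus requires each window of $\Gamma'$ consecutive items to have a large sum. We arrange the list in rows of length $\Gamma'$, so that the window conditions copy a vector $\pmb\xi$ from row to row. Row $r<R$ can only represent vectors with $\sum_\ell w_{r\ell}\xi_\ell=0$, and row $R$ forces $|\xi_\ell|=1$. The numbers of copies of all items grow with a parameter $N$. Violating a condition then causes regret proportional to $N$, while the regret obtained from a splitting does not grow with $N$.

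\subsection{The Risky Items}

Let $N\ge\Gamma\ge1$ be integers, to be chosen later. Set
\[ g=4m,\qquad G=(R+2)g,\qquad U=8G^2,\qquad h_r=(R+1-r)U . \]
As $R\ge m+1$, we have $G\ge4g$ and $G\ge4m^2$. Define $t_0=0$ and $t_{k+1}=t_k+h_{\lfloor k/g\rfloor}$ for $0\le k<G$. We call $[t_{rg},t_{rg+g}]$ \emph{row} $r$. Note that $h_R=U$, that $t_{G-g}=\dots=t_G=:\bar t$, and that
\begin{equation}\label{eq:step}
t_k-t_{k-g}=U(G-k)\qquad(g\le k\le G).
\end{equation}

Each risky item $i$ has an integer \emph{level} $v_i\in[0,\bar t]$, which will determine its deviation. The set $F$ of risky items consists of piles and blocks. The \emph{piles} are the following.
\begin{itemize}
\item For $0\le r<R$ and $\ell\in[2m-1]$, there are a left and a right pile of $6gN$ items each, at the levels
\[ t_{rg+2\ell}-\frac{h_r}{1+w_{r\ell}}\qquad\text{and}\qquad t_{rg+2\ell}+\frac{h_r}{1+w_{r,\ell+1}} . \]
\item For $\ell\in[2m]$, there is a \emph{literal pile} of $2N$ items at level $t_{Rg+2\ell-1}$.
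\end{itemize}
Let $D^0$ consist of half of every pile, and let $\Delta=|D^0|$. There are at most $G$ piles, so $N\le\Delta\le G^2N$. Put
\[ Q=8G^3\bar tN\ \ge\ 4(G+1)\bar t\Delta,\qquad K_k=(2k+1)Q,\qquad\Gamma'=2gQ . \]

For $0\le k<G$, \emph{block} $k$ has $2Q$ items, and block $G$ has $Q-\Delta$ items. Hence $|F|=K_G+\Delta$. The items of block $k$ have level $t_k$, except in the \emph{split blocks} $k=k_j:=Rg+4j-2$, $j\in[m]$. Their items have level $t_k-1$ or $t_k+1$, divided so that exactly $K_k$ items of $F\setminus D^0$ have level at most $t_k-1$. This places between $Q-\Delta$ and $Q$ items of the block at the lower level.

In the following, $D$ is any subset of $F$ with $|D|=\Delta$. Let $z_1\le\dots\le z_{K_G}$ be the levels of the items in $F\setminus D$. We define the window sums
\[ \Phi_D(K)=\sum_{K-\Gamma'<i\le K}z_i\qquad(\Gamma'\le K\le K_G). \]
For $g\le k\le G$, we define targets
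\[ \beta_k=\Phi_{D^0}(K_k)+\begin{cases}N&\text{if block $k$ is split,}\\-Q&\text{if }G-g<k<G,\\0&\text{otherwise,}\end{cases} \]
and we set $\viol(D)=\max_{g\le k\le G}(\beta_k-\Phi_D(K_k))$.

The piles hold $2\Delta$ items, and only $\Delta$ items are deleted from $F$. Counting the items below and above block $k$ thus gives
\begin{equation}\label{eq:position}
2kQ+2\Delta<i\le2(k+1)Q-\Delta\quad\Longrightarrow\quad z_i\text{ is a level of block }k .
\end{equation}

To compute the window sums, let $\pmb\mu=\pmb 1_D-\pmb 1_{D^0}$ and
\[ \eta(t)=\sum_{i\in F}\mu_i[t-v_i]_+,\qquad e_k=\eta(t_k)-\eta(t_{k-g}),\qquad P_j=\sum_{i:\,v_i<t_{k_j}}\mu_i . \]
We write $I=\{g,\dots,G-g\}$. This set contains all $k_j$.

\begin{lemma}\label{lem:check}
For $k\in I$, we have
\[ \Phi_D(K_k)-\beta_k=\begin{cases}e_k+|P_j|-N&\text{if }k=k_j,\\ e_k&\text{otherwise.}\end{cases} \]
Moreover, $\Phi_D(K_k)\ge\beta_k$ for $G-g<k<G$, and $\Phi_D(K_G)=\beta_G$. In particular, $\viol(D)\ge0$.
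\end{lemma}
\begin{proof}
For every $t$, we have $\sum_{i\le K}z_i\ge Kt-\sum_i[t-z_i]_+$, with equality if $t=z_K$ or $t=z_{K+1}$. When $D^0$ is replaced by $D$, the right-hand side increases by $\eta(t)$. Take $K=K_k$.

If block $k$ is not split, then by \eqref{eq:position} equality holds at $t=t_k$ for both $D^0$ and $D$. So $\sum_{i\le K_k}z_i$ increases by $\eta(t_k)$.

If $k=k_j$, equality holds for $D^0$ at both points $t_k\pm1$, and for $D$ at one of them at least. The function $\eta$ has slope $P_j$ between these points. So the sum increases by
\[ \max\{\eta(t_k-1),\eta(t_k+1)\}=\eta(t_k)+|P_j| . \]

Now use $K_k-\Gamma'=K_{k-g}$. For $k\in I\cup\{G\}$, block $k-g$ is not split. Together with $e_G=0$, this gives the stated equations. All slopes of $\eta$ lie in $[-\Delta,\Delta]$. For $G-g<k<G$, we therefore get $\Phi_D(K_k)-\beta_k\ge Q-\Delta\bar t-\Delta\ge0$.
\end{proof}

Let $C:[K_g,K_G]\to\mathbb R$ be the piecewise linear interpolation of the values $C(K_k)=\beta_k$. The next lemma shows that the windows between these points need no separate attention.

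\begin{lemma}\label{lem:between}
The function $C$ is concave with slopes in $[0,\bar t]$. For all integers $K\in[K_g,K_G]$, we have $C(K)-\Phi_D(K)\le\viol(D)$.
\end{lemma}
\begin{proof}
Consider the ideal list with $z^\circ_i=t_k$ for $2kQ<i\le2(k+1)Q$, and let $\Phi^\circ$ denote its window sums. By \eqref{eq:position}, every $D$ satisfies
\[ |\Phi_D(K)-\Phi^\circ(K)|\le\sum_i|z_i-z_i^\circ|\le2mQ+3\Delta(G+1)\bar t\le gQ . \]
In particular, $|\beta_k-\Phi^\circ(K_k)|\le(g+1)Q$.

By \eqref{eq:step}, $\Phi^\circ$ has slope $U(G-k)$ on the first half of $[K_k,K_{k+1}]$ and slope $U(G-k-1)$ on the second half. The slope $\sigma_k$ of $C$ on this interval is thus within $g+1$ of $U(G-k-\frac12)$, and so
\[ U(G-k-1)+2<\sigma_k<U(G-k)-2 . \]
This proves the first claim. For the second claim, we divide $[K_k,K_{k+1}]$ into three ranges.
\begin{enumerate}
\item On $[K_k,K_k+Q/2]$, the increments $z_K-z_{K-\Gamma'}$ of $\Phi_D$ are at least $U(G-k)-2$, by \eqref{eq:step} and \eqref{eq:position}. So $C-\Phi_D$ is largest at $K_k$.
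\item On $[K_{k+1}-Q/2,K_{k+1}]$, the increments are at most $U(G-k-1)+2$. So $C-\Phi_D$ is largest at $K_{k+1}$.
\item In between, $\Phi^\circ$ exceeds its chord over $[K_k,K_{k+1}]$ by at least $UQ/4$. Hence $C-\Phi_D\le(2g+1)Q-UQ/4\le0$.\qedhere
\end{enumerate}
\end{proof}

\subsection{The Selection Instance}

Define $\psi(v)=\sum_{k\in I}([t_k-v]_+-[t_{k-g}-v]_+)\in[0,G\bar t\,]$ and
\[ \cmax=2G\bar t,\qquad\delta=\frac N{40G},\qquad M=\frac{2K_G\cmax}{\delta},\qquad H=(2g+1)(2M\bar t+N). \]
The number $M$ is an integer that does not depend on $N$, and $G\cmax\le M\bar t$. Let
\[ \Lambda(K)=\begin{cases}KH&\text{for }0\le K\le\Gamma,\\ \Gamma'H+MC(K)+\hat c(F\setminus D^0)-(K_G-K)\cmax&\text{for }K_g\le K\le K_G,\end{cases} \]
and interpolate $\Lambda$ linearly on $[\Gamma,K_g]$. Write $a_K=\Lambda(K)-\Lambda(K-1)$. The instance consists of $F$ and $K_G$ safe items, with the costs in Table~\ref{tab:sel}. Of its $n=2K_G+\Delta$ items, $p=K_G+\Delta$ must be selected.

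\begin{table}[htb]
\centering
\caption{Item costs in the proof of Theorem~\ref{th:main}.\label{tab:sel}}
\begin{tabular}{l|cccc}
&pile item&block item&safe item $K=\Gamma+1,\dots,K_G$&$\Gamma$ more safe items\\\midrule
$\hat c_i$&$\psi(v_i)$&$\psi(v_i)+U$&$a_K$&$\cmax$\\
$d_i$&$H+Mv_i$&$H+Mv_i$&$0$&$0$
\end{tabular}
\end{table}

The base costs of risky items lie in $[0,\cmax]$. For the safe items, we have
\begin{equation}\label{eq:safe}
H-N\ge a_{\Gamma+1}=\dots=a_{K_g}\ge2M\bar t\ge a_{K_g+1}\ge\dots\ge a_{K_G}\ge\cmax .
\end{equation}
For $K>K_g$, this follows from Lemma~\ref{lem:between}. For the first part, note that
\[ a_{K_g}=\frac{\Gamma'-\Gamma}{\Gamma'-\Gamma+Q}\,H+\frac{M\beta_g+\hat c(F\setminus D^0)-(K_G-K_g)\cmax}{\Gamma'-\Gamma+Q}. \]
The coefficient of $H$ lies in $[\frac12,\frac{2g}{2g+1}]$. The absolute value of the second term is at most $(M\Gamma'\bar t+K_G\cmax)/\Gamma'\le2M\bar t$. The choice of $H$ now gives \eqref{eq:safe}.

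Let $X_D$ consist of $D$ and all safe items. With $\rho$ denoting the number of block items in $D$, the definition of $\psi$ gives
\begin{equation}\label{eq:excess}
\exc(D):=\hat c(D)-\hat c(D^0)=\sum_{k\in I}e_k+U\rho .
\end{equation}

\begin{lemma}\label{lem:regret}
A solution that omits a safe item has balanced regret at least $N$. All other solutions are of the form $X_D$ and satisfy
\[ \max\{\exc(D),\ M\viol(D)-K_G\cmax\}\le\BR(X_D)\le2\Gamma M\bar t+[\exc(D)+M\viol(D)]_+ . \]
\end{lemma}
\begin{proof}
Every solution contains a risky item. If a safe item is omitted, exchanging these two items gives regret at least $H-(H-N)$.

Now consider $X_D$. The adversary chooses a number $K\le K_G$ and sets $A\subseteq X_D$ and $B\subseteq F\setminus D$ of size $K$. We have
\begin{equation}\label{eq:gain}
\Lambda(K)\le\max_Af_\Gamma(A)\le\Lambda(K)+2\Gamma M\bar t .
\end{equation}
For the lower bound, take $\min\{K,\Gamma\}$ items of $D$ and the safe items $\Gamma+1,\dots,K$. For the upper bound, note that all upper costs are at most $H+2M\bar t$, and that the largest base costs are $a_{\Gamma+1},a_{\Gamma+2},\dots$ by \eqref{eq:safe}.

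If $K\le\Gamma'$, then $f_{\Gamma'}(B)\ge KH\ge\Lambda(K)$. If $K\ge\Gamma'$, we use that the $i$th smallest level in $B$ is at least $z_i$, and obtain
\[ f_{\Gamma'}(B)\ge\Lambda'(K):=\Gamma'H+M\Phi_D(K)+\hat c(F\setminus D)-(K_G-K)\cmax . \]
The increments of $\Lambda'$ are at most $2M\bar t$, so $\Lambda-\Lambda'$ is nondecreasing on $[\Gamma',K_g]$ by \eqref{eq:safe}. For $K\ge K_g$, Lemma~\ref{lem:between} gives
\[ \Lambda(K)-\Lambda'(K)=\exc(D)+M(C(K)-\Phi_D(K))\le\exc(D)+M\viol(D). \]
Together with \eqref{eq:gain}, this proves the upper bound.

For the lower bounds, first take $B=F\setminus D$. Then $f_{\Gamma'}(B)=\Lambda'(K_G)$ and $C(K_G)=\Phi_D(K_G)$, so the regret is at least $\exc(D)$. Second, for $g\le k\le G$, let $B$ consist of $K_k$ items of smallest level. Then $f_{\Gamma'}(B)\le\Gamma'H+M\Phi_D(K_k)+K_k\cmax$, so the regret is at least $M(\beta_k-\Phi_D(K_k))-K_G\cmax$.
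\end{proof}

\subsection{Analysis of the Reduction}

For $0\le r\le R$, $s\in[g-1]$ and $k=rg+s$, consider the hat function
\[ \varphi_k(v)=\bigl([t_{k+1}-v]_+-2[t_k-v]_++[t_{k-1}-v]_+\bigr)/h_r . \]
It equals $1$ at $t_k$, vanishes outside $(t_{k-1},t_{k+1})$, and is linear on both sides of $t_k$ within this interval. With $q_k=\sum_i\mu_i\varphi_k(v_i)$, we have
\begin{equation}\label{eq:second}
h_rq_k=\eta(t_{k+1})-2\eta(t_k)+\eta(t_{k-1}).
\end{equation}

\begin{lemma}\label{lem:yes}
If a splitting exists, then $\OPT\le3\Gamma M\bar t$.
\end{lemma}
\begin{proof}
Let $\pmb\xi$ be a splitting that satisfies \eqref{eq:balanced}. Then $\sum_\ell\xi_\ell=\sum_\ell\ell\xi_\ell=0$. Our set $D$ contains no block items. We describe it by the \emph{mass} of each pile, that is, the sum of $\mu_i$ over the pile. We first allow fractional masses, and define $\eta$, $e_k$, $q_k$ and $P_j$ by the same linear formulas.

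Literal pile $\ell$ receives mass $N\xi_\ell$. For a row $r<R$, let $y_\ell=\sum_{\ell'\le\ell}w_{r\ell'}\xi_{\ell'}$. Then $y_0=y_{2m}=0$ and $|y_\ell|\le6m$. The left and the right pile with index $\ell$ receive the masses
\[ \frac{NU}{h_r}\cdot\frac{1+w_{r\ell}}{w_{r\ell}}\,y_\ell\qquad\text{and}\qquad-\frac{NU}{h_r}\cdot\frac{1+w_{r,\ell+1}}{w_{r,\ell+1}}\,y_\ell . \]
Their absolute values are at most $3gN$, which is half the size of a pile. In units of $NU/h_r$, the two piles contribute $y_\ell/w_{r\ell}$ to $q_{rg+2\ell-1}$, nothing to $q_{rg+2\ell}$, and $-y_\ell/w_{r,\ell+1}$ to $q_{rg+2\ell+1}$. Hence, in every row $r\le R$,
\[ q_{rg+2\ell-1}=NU\xi_\ell/h_r\quad(\ell\in[2m]),\qquad q_{rg+2\ell}=0\quad(\ell\in[2m-1]). \]

If $v$ is the level of a pile in row $r$, linear interpolation gives $[t_k-v]_+=\sum_s\varphi_{rg+s}(v)[t_k-t_{rg+s}]_+$ for all $k$. The piles of row $r$ therefore contribute
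\[ \frac{NU}{h_r}\sum_\ell\xi_\ell[t_k-t_{rg+2\ell-1}]_+ \]
to $\eta(t_k)$. This is zero for $k\le rg$. It is also zero for $k\ge rg+g$, since $\sum_\ell\xi_\ell=\sum_\ell\ell\xi_\ell=0$. It follows that
\[ \eta(t_{rg+s})=NU\sum_\ell\xi_\ell[s-2\ell+1]_+\qquad(0\le r\le R,\ 0\le s\le g). \]
The right-hand side does not depend on $r$, so $e_k=0$ for all $k\in I$. The total mass of each row is $\sum_sq_{rg+s}=0$. Thus $P_j=N\sum_{\ell\le2j-1}\xi_\ell=N\xi_{2j-1}$.

To make the masses integral, sort the piles by level and round every partial sum of masses down. Each mass is thereby rounded up or down, and the total remains zero. So the new masses describe a set $D$ of size $\Delta$. The partial sums in row $R$ are already integral, so $|P_j|=N$ still holds. The slopes of $\eta$ are the partial sums, so now $-\bar t\le e_k\le0$ for $k\in I$.

By \eqref{eq:excess} and Lemma~\ref{lem:check}, we get $\exc(D)\le0$ and $\viol(D)\le\bar t$. Lemma~\ref{lem:regret} gives the claim.
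\end{proof}

\begin{lemma}\label{lem:no}
If $\OPT\le\delta$, then a splitting exists.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:regret}, there is a set $D$ with $\exc(D)\le\delta$ and $\viol(D)\le(\delta+K_G\cmax)/M\le\delta$. Define $\xi_\ell\in[-1,1]$ such that $D$ contains $N(1+\xi_\ell)$ items of literal pile $\ell$. Put
\[ E=\sum_{k\in I}|e_k|+U\rho,\qquad\zeta=\frac E{2G}. \]
We proceed in three steps.
\begin{enumerate}
\item \textit{The equations hold up to $\zeta/N$.}
Fix $r<R$, and define $\gamma_s$ for $s\in[g-1]$ by $\gamma_{2\ell-1}=w_{r\ell}$ and $\gamma_{2\ell}=-1$. The function $\sum_s\gamma_s\varphi_{rg+s}$ has absolute value at most $3$. It vanishes outside row $r$, and the piles of row $r$ were placed at its zeros. Only block items contribute to its sum against $\pmb\mu$, so
\[ \Bigl|\sum_s\gamma_sq_{rg+s}\Bigr|\le3\rho . \]
The function $\sum_s\gamma_s\varphi_{Rg+s}$ equals $w_{r\ell}$ on literal pile $\ell$ and vanishes on all other piles. So
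\[ \Bigl|\sum_s\gamma_sq_{Rg+s}-N\sum_\ell w_{r\ell}\xi_\ell\Bigr|\le3\rho . \]
For $0\le s\le g$, the difference $\eta(t_{Rg+s})-\eta(t_{rg+s})$ is a sum of terms $e_k$ with distinct $k\in I$. By \eqref{eq:second}, it follows that $|Uq_{Rg+s}-h_rq_{rg+s}|\le4E$ for $s\in[g-1]$. Combining the three estimates with $\rho\le E/U$ gives
\[ N\Bigl|\sum_\ell w_{r\ell}\xi_\ell\Bigr|\le3\rho+3(R+1)\rho+\frac{12gE}U\le\frac{4GE}U=\zeta . \]
Since $\sum_\ell(w_{r\ell}-w_{0\ell})\xi_\ell=2\xi(S_r)$, we conclude that
\begin{equation}\label{eq:approx}
N|\xi(S_r)|\le\zeta\qquad(0\le r<R).
\end{equation}

\item \textit{The error $E$ is small.}
As $\sum_i\mu_i=0$, the number $-P_j$ is the sum of $\mu_i$ over all items of level above $t_{k_j}$. This sum is within $\rho\le\zeta$ of $N\sum_{\ell\ge2j}\xi_\ell$. Applying \eqref{eq:approx} to the pairs $\{2j'-1,2j'\}$ with $j'>j$ gives
\begin{equation}\label{eq:P}
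|P_j+N\xi_{2j}|\le m\zeta .
\end{equation}
In particular, $|P_j|\le N+m\zeta$. By Lemma~\ref{lem:check}, we have $e_{k_j}\ge-\delta-m\zeta$, and $e_k\ge-\delta$ for all other $k\in I$. Using \eqref{eq:excess} and $G\ge4m^2$, we obtain
\[ E=\exc(D)+2\sum_{k\in I}[-e_k]_+\le\delta+2G\delta+2m^2\zeta\le3G\delta+\frac E4 . \]
Hence $E\le4G\delta$ and $\zeta\le2\delta$.

\item \textit{The entries of $\pmb\xi$ are close to $\pm1$.}
Lemma~\ref{lem:check} also gives $|P_j|\ge N-\delta-e_{k_j}\ge N-\delta-E$. By \eqref{eq:P} and \eqref{eq:approx}, both $N|\xi_{2j}|$ and $N|\xi_{2j-1}|$ are therefore at least
\[ N-\delta-E-(m+1)\zeta\ge N-5G\delta=\tfrac78N . \]
\end{enumerate}
Let $\pmb\xi'$ be the vector of signs of $\pmb\xi$. For each $r$, the integer $\xi'(S_r)$ has absolute value at most $\zeta/N+4\cdot\frac18<1$. So $\pmb\xi'$ is a splitting.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
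The numbers $\nu=n/N$, $M$ and $\bar t$ are bounded by polynomials in $G$, and they depend neither on $N$ nor on $\Gamma$. Let $N$ be a fixed power of $G$ that is large enough to ensure
\[ n^{1-\alpha}\ge2\nu\qquad\text{and}\qquad n^\varepsilon\ge240G\nu M\bar t . \]
Then $\Gamma=\lceil n^\alpha\rceil\le2n^\alpha\le N$, as required by the construction.

If a splitting exists, then by Lemma~\ref{lem:yes} an $n^{1-\alpha-\varepsilon}$-approximate solution has balanced regret at most $6M\bar tn^{1-\varepsilon}\le\delta$. If no splitting exists, every solution has balanced regret greater than $\delta$ by Lemma~\ref{lem:no}. Evaluating the approximate solution thus decides the splitting instance.

The construction takes polynomial time. Multiplying all costs by $2Q(K_g-\Gamma)$ turns them into nonnegative integers that are polynomially bounded in $n$.
\end{proof}

\section{Problem Hardness for Representative Selection}\label{sec:rep}

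For equal budgets, selection has a PTAS by Theorem~\ref{th:ptas}. We show that this does not carry over to representative selection. We use the theorem of Dinur and Steurer \cite[Corollary~1.5]{DS14} that, for every $\varepsilon>0$, set cover instances of size $s$ are NP-hard to approximate within $(1-\varepsilon)\ln s$.

\begin{theorem}\label{th:rep}
Balanced regret representative selection with $\Gamma=\Gamma'$ is strongly NP-hard. For costs encoded in binary, it is NP-hard to approximate within $c\ln n$ for some constant $c>0$.
\end{theorem}
\begin{proof}
Consider positive integers $b_k$ and $h_{jk}$ for $j\in[m]$ and $k\in[q]$, where $h_{j1}\le\dots\le h_{jq}$ for all $j$. Call $J\subseteq[m]$ \emph{sufficient} if $\sum_{j\in J}h_{jk}\ge b_k$ for all $k$, and assume that $[m]$ is sufficient. We first encode the problem of finding a smallest sufficient set.

Let $M=2m+1$, $s_0=M$ and $s_k=s_{k-1}+Mb_k$. We use parts $0,1,\dots,m$ with the items in Table~\ref{tab:rep}, and set $\Gamma=\Gamma'=m$. The base costs are $\hat c_i=u_i-d_i+s_q\ge0$. The constant $s_q$ cancels in \eqref{eq:br}, so we may compute with $u_i$ in place of $\bar c_i$.

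\begin{table}[htb]
\centering
\caption{Item data in the proof of Theorem~\ref{th:rep}.\label{tab:rep}}
\begin{tabular}{l|cc|ccc}
&\multicolumn{2}{c|}{part $0$}&\multicolumn{3}{c}{part $j\in[m]$}\\
&skip&probe $k\in[q]$&skip&take&probe $k\in[q]$\\\midrule
$u_i$&$0$&$s_{k-1}$&$0$&$1$&$Mh_{jk}$\\
$d_i$&$0$&$s_k$&$0$&$s_q$&$s_k$
\end{tabular}
\end{table}

If $X$ contains a probe, exchanging it for the skip item shows that $\BR(X)\ge M>m$. Otherwise, let $J$ be the set of parts in which $X$ contains the take item. Comparing with the solution of all skip items gives $\BR(X)\ge|J|$.

A solution $Y$ that meets $X$ has $|Y\setminus X|\le\Gamma'$, and so it causes regret at most $|J|$. A solution $Y$ that is disjoint from $X$ causes regret exactly
\begin{equation}\label{eq:rep}
|J|-u(Y)+\min_{i\in Y}d_i .
\end{equation}
We distinguish two cases.
\begin{enumerate}
\item \textit{$J$ is sufficient.} Let $Y$ be disjoint from $X$, and let it contain probe $k$ of part $0$. If $\min_{i\in Y}d_i\le s_{k-1}$, then \eqref{eq:rep} is at most $|J|$, because $u(Y)\ge s_{k-1}$. Otherwise the minimum is $s_k$, and in each part $j\in J$ the solution $Y$ contains a probe of index at least $k$. Then $u(Y)\ge s_{k-1}+M\sum_{j\in J}h_{jk}\ge s_k$. Hence $\BR(X)=|J|$.
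\item \textit{$J$ violates inequality $k$.} Let $Y$ contain probe $k$ in the parts $J\cup\{0\}$, and the take item in all other parts. Then $u(Y)\le s_{k-1}+M(b_k-1)+m$ and $\min_{i\in Y}d_i=s_k$. So \eqref{eq:rep} is at least $M-m>m$.
\end{enumerate}
Thus $\OPT$ is the size of a smallest sufficient set. Moreover, every $X$ yields a sufficient set of size at most $\BR(X)$, namely $J$ or $[m]$.

Now let $S_1,\dots,S_m$ be a set cover instance with union $[q]$. Put $a_{jk}=1$ if $k\in S_j$, and $a_{jk}=0$ otherwise.

For the approximation bound, take $h_{jk}=(m+1)^{k-1+a_{jk}}$ and $b_k=(m+1)^k$. The sufficient sets are then exactly the covers. Since $n\le(m+1)(q+2)$, the claim follows from \cite{DS14}.

For strong NP-hardness, let $z\in[m]$ be a bound on the size of the cover, and take $h_{jk}=k+a_{jk}$ and $b_k=zk+1$. Every cover with at least $z$ sets is sufficient, and every sufficient set of size at most $z$ is a cover. So $\OPT\le z$ holds if and only if there is a cover with at most $z$ sets. All numbers in this instance are polynomially bounded.
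\end{proof}

\section{Conclusions}\label{sec:concl}

Selection with balanced regret was known to be weakly NP-hard. We showed that it is strongly NP-hard, and that a ratio of $n^{1-\varepsilon}$ is out of reach already for $\Gamma=1$, while a ratio of $O(n)$ can always be achieved. The difficulty comes from an imbalance between the budgets, since there is a PTAS whenever $\Gamma'=O(\Gamma)$. Representative selection has no constant-factor approximation even for equal budgets, unless P${}={}$NP.

Two questions remain open. We do not know whether selection with $\Gamma'\le\Gamma$ admits a fully polynomial approximation scheme. For representative selection, there is still a gap between the logarithmic lower bound of Theorem~\ref{th:rep} and the linear upper bound of Theorem~\ref{th:linear}.

\begin{thebibliography}{GHW26}

\bibitem[Ave01]{Ave01}
I.~Averbakh. On the complexity of a class of combinatorial optimization problems with uncertainty. \emph{Mathematical Programming}, 90:263--272, 2001.

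\bibitem[BS03]{BS03}
D.~Bertsimas and M.~Sim. Robust discrete optimization and network flows. \emph{Mathematical Programming}, 98:49--71, 2003.

\bibitem[CK05]{CK05}
C.~Chekuri and S.~Khanna. A polynomial time approximation scheme for the multiple knapsack problem. \emph{SIAM Journal on Computing}, 35:713--728, 2005.

\bibitem[Con04]{Con04}
E.~Conde. An improved algorithm for selecting $p$ items with uncertain returns according to the minmax-regret criterion. \emph{Mathematical Programming}, 100:345--353, 2004.

\bibitem[DS14]{DS14}
I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \emph{Proceedings of STOC}, 2014. arXiv:1305.1979.

\bibitem[GH21]{GH21}
M.~Goerigk and M.~Hartisch. Combinatorial optimization problems with balanced regret. arXiv:2111.12470, 2021.

\bibitem[GHW26]{GHW26}
M.~Goerigk, D.~Henke, and L.~Wulf. The complexity landscape of two-stage robust selection problems with budgeted uncertainty. arXiv:2602.16465, 2026.

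\bibitem[GJ79]{GJ79}
M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem[GLW20]{GLW20}
M.~Goerigk, S.~Lendl, and L.~Wulf. Recoverable robust representatives selection problems with discrete budgeted uncertainty. arXiv:2008.12727, 2020.

\bibitem[KKZ13]{KKZ13}
A.~Kasperski, A.~Kurpisz, and P.~Zieli\'nski. Approximating the min-max (regret) selecting items problem. \emph{Information Processing Letters}, 113:23--29, 2013.

\bibitem[KZ06]{KZ06}
A.~Kasperski and P.~Zieli\'nski. An approximation algorithm for interval data minmax regret combinatorial optimization problems. \emph{Information Processing Letters}, 97:177--180, 2006.

\bibitem[KZ26]{KZ26}
A.~Kasperski and P.~Zieli\'nski. Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935, 2026.

\end{thebibliography}

\end{document}
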